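# A Short Comparison of Two LP Bounds for the Shared Multicast Tree Problem

Claude

*Autonomous unpublished manuscript*

**A simpler proof and a correction**

**Abstract** Ivanova and Haugland state that two formulations of the Shared Multicast Tree problem, SMT-F1-VI and SMT-X2, have equally strong LP relaxations. After correcting a misprinted summation range in SMT-F1-VI, we give a short proof that this model is at least as strong as SMT-X2. The proof uses one trimming step and an explicit formula for the flows. For the converse, the original argument uses a re-rooting equation that is not a constraint of SMT-X2. We prove that with this equation added, the two relaxations admit exactly the same power assignments. Neither amendment can be omitted. In particular, we give a Euclidean instance on which SMT-X2 without the equation has a strictly weaker bound.

**Keywords** Shared multicast tree, Steiner tree, LP relaxation, flow-balance constraints, re-rooting

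## 1 Introduction

In a wireless multicast session, several devices, called destinations, send messages to one another, possibly through other devices acting as relays. One transmission reaches every device within range, so a sender pays only for its most distant receiver. The Shared Multicast Tree problem (SMT) asks for a single tree connecting the destinations that minimizes the power used, summed over all sources.

Ivanova and Haugland [1] compare two integer programs for SMT. The model SMT-X2 has an arborescence for each source and a flow for each ordered pair of destinations. The much smaller SMT-F1-VI has one arborescence, with flows from its root only. Their main result is that the LP relaxation of SMT-F1-VI is at least as strong as that of SMT-X2 [1, Proposition 2]. They also state the converse [1, Proposition 3], and conclude that the bounds are equal [1, Corollary 1].

These statements are false exactly as printed, for two separate reasons.

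- Inequality (4l) of SMT-F1-VI is derived from inequality (1k) of SMT-X2, but the restriction $j\ne s$ in its sum has been dropped. We regard this as a misprint and restore the restriction.
- The proof of the converse assumes that changing the source amounts to reversing a flow. This *re-rooting equation* holds for trees, but the relaxation of SMT-X2 does not imply it.

Write $v(M)$ for the LP bound of a model $M$. With the misprint corrected, we prove for every instance that

$$v(\text{SMT-X2})\ \le\ v(\text{SMT-X2 with re-rooting})\ =\ v(\text{SMT-F1-VI}).$$

We also show that the inequality can be strict.

### 1.1 Related work

The proof in [1] translates SMT-X2 into the variables of a third model and verifies thirteen families of constraints. It relies on four lemmas, three of which successively normalize an optimal solution, and on a case analysis for the hardest constraint. Here Lemma 2 replaces the normalizations and the case analysis, and no third model is needed. We keep two ideas from [1]: the substitution used in Lemma 1, and the lowering of superfluous arc values. Our comments concern the manuscript [1]. We have not been able to consult the same authors' journal article [2].

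The translation between flows and orientations is known for the Steiner tree problem. Goemans and Myung [3] proved that the bidirected cut bound does not depend on the root. Vicari [5, Theorems 2.2 and 2.6], adapting Chakrabarty, Devanur and Vazirani [4], passes between a rooted flow model and a model with one orientation for each terminal. He reverses flows in one direction and takes positive parts of differences in the other. Our Lemma 1 and the flow formula in Proposition 1 are these constructions, applied to SMT.

Goemans and Myung also showed that inequalities like the one in our Lemma 2 leave the bidirected cut bound unchanged (see [5, Section 2.6]). Lemma 2 has to preserve, in addition, the flow-balance constraints of Koch and Martin [6] and the power assignments of all sources. No result from these papers is used without proof.

### 1.2 Assumptions and notation

Let $G=(V,E)$ be a complete graph, and let $A$ contain both orientations of each edge. The destinations form a set $D\subseteq V$ with $|D|\ge2$ and a fixed root $s_0\in D$. Put $D_0=D\setminus\{s_0\}$, $N=V\setminus D$ and $V_i=V\setminus\{i\}$. Sending from $i$ to $j$ requires power $p_{ij}=d_{ij}^\alpha$, where $d$ is the distance and typically $2\le\alpha\le4$. Section 3 holds for arbitrary $p$.

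For $u\in\mathbb R^A$, define the reversed vector $\bar u$ and the in- and out-degrees by

$$\bar u_{ij}=u_{ji},\qquad \operatorname{in}_i(u)=\sum_{j\in V_i}u_{ji},\qquad \operatorname{out}_i(u)=\sum_{j\in V_i}u_{ij}.$$

The componentwise positive part of $u$ is $u^+$. The bracket $[P]$ equals 1 if $P$ holds and 0 otherwise. A *unit $(s,t)$-flow* is a vector $f\in[0,1]^A$ with

$$\operatorname{in}_i(f-\bar f)=[i=t]-[i=s]\qquad i\in V.$$

Numerical labels such as (1k) always refer to [1].

Section 2 states the relaxations and Section 3 compares them. Section 4, on which the proof does not depend, shows that both amendments are needed.

## 2 LP Formulations

Both relaxations minimize $\sum_{s\in D}\sum_{(i,j)\in A}p_{ij}y^s_{ij}$. Here $y$ is a *power assignment*, meaning that $y\in[0,1]^{A\times D}$ and $\sum_{j\in V_s}y^s_{sj}=1$ for all $s\in D$, which is (1j). The other constraints involve $y$ only through

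$$Y^s_{ij}=\sum_{k\in V_i:\ p_{ik}\ge p_{ij}}y^s_{ik},\qquad b^s_i=\min\Big\{1,\sum_{j\in V_i\setminus\{s\}}y^s_{ij}\Big\}.$$

### 2.1 The multi-flow model [SMT-X2]

The remaining variables are $z\in[0,1]^E$, vectors $x^s\in[0,1]^A$ for $s\in D$, and unit $(s,t)$-flows $f^{st}$ for distinct $s,t\in D$. For all $s\in D$ they satisfy

$$
\begin{aligned}
x^s_{ij}+x^s_{ji}&=z_{ij} && \{i,j\}\in E, &&\text{(X.a)}\\
\operatorname{in}_i(x^s)&=1-[i=s] && i\in D, &&\text{(X.b)}\\
x^s&\le Y^s, && &&\text{(X.c)}\\
\operatorname{in}_i(x^s)&\le\min\{b^s_i,\operatorname{out}_i(x^s)\} && i\in N, &&\text{(X.d)}\\
z_{ij}&\le \operatorname{in}_i(x^s) && i\in N,\ j\in V_i, &&\text{(X.e)}\\
f^{st}\le x^s,\quad f^{ts}&=\overline{f^{st}} && t\in D\setminus\{s\}. &&\text{(X.f)}
\end{aligned}
$$

Line by line, these are (1e); (1b) and (1f); (1g); (1c), (1k) and (1i); (1d) with $x^s_{ji}$ added to both sides; and (2d) and (2e). Constraints (2b) and (2c) say that $f^{st}$ is a unit flow.

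The re-rooting equation is

$$x^t=x^{s_0}-f^{s_0t}+\overline{f^{s_0t}}\qquad t\in D_0. \tag{R}$$

It is not part of SMT-X2. It is transformation (7b) combined with (8a) and (8b), which the proof of [1, Proposition 3] applies to fractional solutions.

### 2.2 The rooted model [SMT-F1-VI]

The remaining variables are $x\in[0,1]^A$ and unit $(s_0,t)$-flows $f^t$ for $t\in D_0$. With the convention $f^{s_0}=0$, they satisfy, for all $s\in D$,

$$
\begin{aligned}
f^s&\le x, && &&\text{(F.a)}\\
f^s_{si}=0,\quad f^s_{is}&=x_{is} && i\in V_s, &&\text{(F.b)}\\
x-f^s+\overline{f^s}&\le Y^s, && &&\text{(F.c)}\\
\operatorname{in}_i(x)&\le\min\{b^s_i,\operatorname{out}_i(x)\} && i\in N. &&\text{(F.d)}
\end{aligned}
$$

Line by line, these are (4b); (4g)–(4i); (4d) and (4e); and (4f), (4m) and the corrected (4l). Constraint (4c) says that $f^t$ is a unit flow.

## 3 Relations Between the Models

Fix a power assignment $y$, so that $Y^s$ and $b^s_i$ are constants. Call a family $(x^s)_{s\in D}$ of nonnegative vectors *coherent* if

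- it satisfies (X.a)–(X.d) for some $z$, and
- for each $i\in N$, the in-degree $\operatorname{in}_i(x^s)$ does not depend on $s$.

By (X.a), the out-degree of $i\in N$ is then independent of $s$ as well. All in-degrees are at most 1, and hence $x^s\in[0,1]^A$.

**Lemma 1** *If $y$ extends to a feasible solution of LP(SMT-F1-VI), then a coherent family exists.*

*Proof* Put $x^s=x-f^s+\overline{f^s}$. This vector is nonnegative by (F.a). It satisfies (X.a) with $z_{ij}=x_{ij}+x_{ji}$, and (X.c) by (F.c). Flow conservation gives

$$\operatorname{in}_i(x^s)=\operatorname{in}_i(x)+[i=s_0]-[i=s].$$

A node $i\in N$ therefore has the same degrees in $x^s$ as in $x$, so (X.d) follows from (F.d). For $i\in D$, the same equation gives $\operatorname{in}_i(x^s)=\operatorname{in}_i(x^i)+1-[i=s]$. Since $\operatorname{in}_i(x^i)=0$ by (F.b), this is (X.b). □

The next lemma is the main step. An edge violating (X.e) carries a surplus common to all sources, so it can be trimmed for all of them at once.

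**Lemma 2** *A coherent family minimizing $\sum_{e\in E}z_e$ satisfies (X.e).*

*Proof* Suppose that (X.e) fails for $i\in N$ and $j\in V_i$. The numbers

$$\delta=z_{ij}-\operatorname{in}_i(x^s)>0,\qquad \varepsilon=\max\{0,\ z_{ij}-\operatorname{out}_i(x^s)\}$$

do not depend on $s$, and $\varepsilon\le\delta$ by (X.d). As $x^s_{ji}\le\operatorname{in}_i(x^s)$ and $x^s_{ij}\le\operatorname{out}_i(x^s)$, equation (X.a) gives

$$x^s_{ij}\ge\delta,\qquad x^s_{ji}\ge\varepsilon\qquad\text{for all }s\in D.$$

In particular $j\in N$, because a destination $j$ has $x^j_{ij}=0$ by (X.b).

For every $s$, subtract $\delta$ from $x^s_{ij}$ and $\varepsilon$ from $x^s_{ji}$. Subtract $\delta+\varepsilon$ from $z_{ij}$. Nonnegativity, (X.a)–(X.c) and the bounds $b^s$ are preserved, and the degrees on $N$ remain independent of $s$.

It remains to check that in-degree is at most out-degree at $i$ and $j$. At $j$, out-degree minus in-degree grows by $\delta-\varepsilon\ge0$. At $i$, in terms of the old values, it becomes

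$$\operatorname{out}_i(x^s)-\delta-\operatorname{in}_i(x^s)+\varepsilon=\operatorname{out}_i(x^s)-z_{ij}+\varepsilon\ge0.$$

The new family is thus coherent, contradicting minimality. □

**Proposition 1** *If $y$ extends to a feasible solution of LP(SMT-F1-VI), then it extends to a feasible solution of LP(SMT-X2) that satisfies (R).*

*Proof* The coherent families form a compact set, which is nonempty by Lemma 1. By Lemma 2, one of them satisfies (X.a)–(X.e). The bound $z_{ij}\le1$ follows from (X.e) if $i\in N$, and from $z_{ij}=x^i_{ij}$ if $i\in D$. Define

$$f^{st}=(x^s-x^t)^+.$$

Then $0\le f^{st}\le x^s$. By (X.a), reversing $x^s-x^t$ changes its sign. Hence

$$\overline{f^{st}}=f^{ts},\qquad f^{st}-\overline{f^{st}}=x^s-x^t,$$

which gives (X.f) and (R). Coherence gives $\operatorname{in}_i(x^s-x^t)=[i=t]-[i=s]$ for all $i\in V$, so $f^{st}$ is a unit $(s,t)$-flow. □

**Proposition 2** *If $y$ extends to a feasible solution of LP(SMT-X2) that satisfies (R), then it extends to a feasible solution of LP(SMT-F1-VI).*

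*Proof* Take $x=x^{s_0}$ and $f^t=f^{s_0t}$ for $t\in D_0$. By (R), $x^s=x-f^s+\overline{f^s}$ for all $s\in D$. Thus (F.a) and (F.c) follow from (X.f) and (X.c). Nodes in $N$ have the same degrees in $x$ and $x^s$, so (F.d) follows from (X.d). Finally, (X.b) gives

$$0=x^s_{is}=(x_{is}-f^s_{is})+f^s_{si}.$$

Both summands are nonnegative, so both vanish. This is (F.b). □

The objective depends only on $y$, so the two propositions imply the following.

**Corollary 1** *LP(SMT-F1-VI), with (4l) corrected, and LP(SMT-X2), with (R) added, have the same projection onto the $y$-variables. Consequently, for every instance and every root,*

$$v(\text{SMT-X2})\le v(\text{SMT-X2}+\text{(R)})=v(\text{SMT-F1-VI}).$$

The proofs use only that the $b^s_i$ are constants not exceeding 1. The corollary therefore also holds if the term $j=s$ is included in both (1k) and (4l).

## 4 Necessity of the Amendments

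### 4.1 The re-rooting equation

**Proposition 3** *For every $\alpha\ge3$, there is an instance with 100 nodes in the Euclidean plane such that*

$$v(\text{SMT-X2})\le\tfrac{25}{18}<\tfrac75\le v(\text{SMT-F1-VI}).$$

*This holds with either version of (4l).*

*Proof* At each corner of a regular pentagon of side 1, place two destinations and $m=18$ non-destinations. Call these groups $C_a$, $a\in\mathbb Z_5$, in cyclic order. The power requirement is 0 within a group, 1 along a side, and $((1+\sqrt5)/2)^\alpha>4$ along a diagonal.

*Upper bound.* For a source $s$, let the nonzero entries of $x^s$ be as follows.

- If $i,j\in N$ lie in adjacent groups, then $x^s_{ij}=x^s_{ji}=1/(2m^2)$.
- If $t\in D$ and $i\in N$ lie in the same group, then $x^s_{ti}=1/m$ when $t=s$, and $x^s_{it}=1/m$ when $t\ne s$.

Then (X.a) and (X.b) hold, with $z\le1/m$. The in- and out-degree of a non-destination are $(2/m,2/m)$ in the group of $s$ and $(1/m,3/m)$ elsewhere. This gives (X.e).

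Let $f^{st}$ equal $1/m$ on the arcs from $s$ to the non-destinations of its group, and on the arcs to $t$ from the non-destinations of its group. If the two groups differ, also send half a unit from the first to the second each way around the pentagon. At each step, spread it equally over the $m^2$ arcs between non-destinations. These are unit flows satisfying (X.f).

For every source $s$ and node $i$, set $y^s_{ik}=1$ for one non-destination $k\ne i$ in the group of $i$. For $i\in N$, also set $y^s_{ik}=1/(2m^2)$ for one $k$ in an adjacent group. All other entries are zero. This power assignment satisfies (X.c) and (X.d). Its cost is $10\cdot5m/(2m^2)=25/18$.

*Lower bound.* Take a feasible solution of LP(SMT-F1-VI) and the coherent family from Lemma 1. For $C\subseteq V$, let $\operatorname{in}_C$ and $\operatorname{out}_C$ denote sums over the arcs entering and leaving $C$. By (X.a) and coherence,

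$$\operatorname{in}_{C_a}(x^s)=\sum_{i\in C_a}\operatorname{in}_i(x^s)-\sum_{\{i,j\}\subseteq C_a}z_{ij}=W_a-[s\in C_a],$$

where $W_a$ does not depend on $s$. Taking $s\in C_a$ shows that $W_a\ge1$. Put $W=\sum_aW_a\ge5$. The edges between different groups have total $z$-value $W-1$.

For $s\in C_a$, the sum $\operatorname{in}_{C_a}(x^s)+\operatorname{out}_{C_a}(x^s)$ is the $z$-value of the edges with exactly one end in $C_a$. So for any choice of one destination $t_a$ in each $C_a$,

$$\sum_a\operatorname{out}_{C_a}(x^{t_a})=2(W-1)-(W-5)\ge8.$$

For a destination $s\in C_a$, define

$$L^s=\tfrac12\operatorname{out}_{C_a}(x^s)+\operatorname{in}_{C_{a+2}}(x^s)+\operatorname{in}_{C_{a-2}}(x^s).$$

The last two terms are at least 1 each. The ten destinations split into two choices $(t_a)$, so $\sum_{s\in D}L^s\ge8+20=28$.

Write $L^s=\sum_{(i,j)\in A}c^s_{ij}x^s_{ij}$. The coefficients of the arcs leaving a node $i$ have the following totals.

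| Group of $i$ | Within the group | Along sides | Along diagonals |
|---|---|---|---|
| $C_a$ | 0 | 20 | 60 |
| $C_{a\pm1}$ | 0 | 20 | 20 |
| $C_{a\pm2}$ | 0 | 20 | 0 |

Hence $\sum_{j:\,p_{ij}\le p_{ik}}c^s_{ij}\le20p_{ik}$ for every arc $(i,k)$. By (X.c),

$$L^s\le\sum_{(i,k)\in A}y^s_{ik}\sum_{j:\,p_{ij}\le p_{ik}}c^s_{ij}\le20\sum_{(i,k)\in A}p_{ik}y^s_{ik}.$$

Summing over $s$ shows that the cost is at least $28/20=7/5$. The argument is the same for either version of (4l). □

### 4.2 The summation range in (4l)

**Proposition 4** *If (4l) is summed over all $j\in V_i$, as printed in [1], while (1k) excludes $j=s$, then there is a four-node instance with $v(\text{SMT-F1-VI})\le1<\tfrac43\le v(\text{SMT-X2})$.*

*Proof* Let $D=\{s,t\}$, $N=\{i,j\}$ and $s_0=s$. Place $s$ and $i$ at one point, and $t$ and $j$ at another point at distance 1.

For SMT-F1-VI, let $x=f^t$ equal $1/2$ on $(s,i)$ and $(j,t)$, and $1/4$ on the four arcs from $\{s,i\}$ to $\{t,j\}$. Put

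$$y^s_{si}=\tfrac34,\qquad y^s_{st}=y^s_{it}=y^s_{is}=\tfrac14,\qquad y^s_{jt}=\tfrac12.$$

All other entries are zero. Obtain $y^t$ from $y^s$ by exchanging $s$ with $t$ and $i$ with $j$. This solution satisfies the printed model and costs 1.

Now take a feasible solution of LP(SMT-X2), and let $f=f^{st}$. Let $c_s,c_i$ be the costs incurred at $s,i$ for source $s$, and let $c_t,c_j$ be those incurred at $t,j$ for source $t$. By (X.c) and (X.f), we have $f_{st},f_{sj}\le c_s$ and $f_{st},f_{it}\le c_t$. By (X.d) and (X.f), the flow through $i$ is at most $c_i$ and the flow through $j$ is at most $c_j$.

Since $f_{st}+f_{sj}+f_{si}\ge1$ and $f_{st}+f_{it}+f_{jt}\ge1$, it follows that

$$2c_s+c_i\ge1,\qquad 2c_t+c_j\ge1,\qquad c_s+c_t+2c_i+2c_j\ge2.$$

Adding these inequalities gives $c_s+c_t+c_i+c_j\ge4/3$. □

**Remark** Coincident nodes are only a convenience in these examples. Fix all variables except $y$. The least cost at node $i$ for source $s$ is $\int_0^\infty h(\tau)\,d\tau$, where

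$$h(\tau)=\max\Big\{\beta\,[\tau<\rho],\ \max_{j\in V_i}x^s_{ij}\,[\tau<p_{ij}]\Big\}.$$

Here $\beta$ is 1 for $i=s$, $\operatorname{in}_i(x^s)$ for $i\in N$, and 0 otherwise. The number $\rho$ is the least $p_{ij}$ over $j\in V_i\setminus\{s\}$, or over $j\in V_i$ for the printed (4l). Indeed, the $y$-mass at power levels above $\tau$ must be at least $h(\tau)$, and placing mass at the jumps of $h$ attains this bound.

The integral is continuous in $p$, uniformly in the fixed variables, and the constraints not involving $y$ are independent of $p$. Both strict gaps therefore survive a small perturbation that makes all positions distinct.

## 5 Conclusion and Future Work

With (4l) corrected, LP(SMT-F1-VI) is at least as strong as LP(SMT-X2), and it admits the same power assignments as LP(SMT-X2) with (R). The practical conclusion of [1] thus stands: the smaller model loses nothing against SMT-X2.

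It can even be strictly stronger, because SMT-X2 allows the in-degree of a non-destination to vary with the source. The experiments in [1], on at most 16 nodes, show no such gap. We leave open how large the ratio of the two bounds can be.
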